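# The Optimal Perturbation for Convergent Differential Privacy in General Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) with differential privacy (DP) is usually analyzed by composition, which requires a perturbation that grows with the number of rounds $T$. Releasing only the final model is widely hoped to remove this growth. We determine how much it can help in general FL when the perturbations may be designed arbitrarily, including correlated and data-dependent ones. For a model with $d$ finite-precision parameters and updates of sensitivity $\gamma$, the optimal worst-case perturbation per round is $\widetilde\Theta\big(\frac{\gamma}{\epsilon}\min\{\sqrt{dT},d\}\big)$. Convergent privacy is therefore always achievable, but no design improves on composition by more than logarithmic factors before $T\approx d$. The loss is caused by feedback from the server to the clients. If uploads do not depend on the global model, a perturbation of $\widetilde\Theta(\gamma\sqrt d)$ is necessary and sufficient at constant $\epsilon$, for every $T$. This follows from a general theorem: any algorithm with a $b$-bit output can be made private while moving a given statistic by only $\widetilde O(\sqrt b)$ times its Euclidean sensitivity, whatever its dimension.

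## 1 Introduction

FL trains a shared model from updates computed on the clients' own data (McMahan et al., 2017). The trained model can still reveal individual records, so the updates are perturbed to obtain DP (Dwork et al., 2006). With $d$ parameters, $T$ rounds and update sensitivity $\gamma$, composition calls for Gaussian noise of norm about $\gamma\sqrt{dT}/\epsilon$ per round.

Composition protects every intermediate model, although often only the last one is released. For smooth convex objectives on bounded domains, hiding the intermediate models makes the privacy loss converge as $T\to\infty$ (Altschuler & Talwar, 2022). Sun et al. (2026) ask for the same in general non-convex FL and state convergent bounds for `Noisy-FedAvg` and `Noisy-FedProx`. Their bound for constant learning rates does not hold as stated (Remark 1), and Gaussian noise is known to gain nothing from hiding on some non-convex losses (Annamalai, 2024).

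These negative results concern one noise distribution. A different design could do much better. Indeed, a final model of $\widetilde O(d)$ bits cannot store the $T$ noisy vectors for which composition charges. This leads to the basic question: **what is the smallest perturbation, of any kind, that makes the final model private?**

In this paper we answer it up to logarithmic factors (Table 1). The exponential mechanism gives a bound of order $\gamma d/\epsilon$ for every $T$. Our main result is that the better of this bound and composition is optimal. It holds against every perturbation scheme, with smooth per-record losses and even with $\delta$ of order $\epsilon$. Our second result concerns protocols whose uploads do not depend on the global model. For these, all $T$ rounds together cost as much as one round, regardless of what the server computes.

**Table 1.** Optimal worst-case perturbation for $d$-dimensional updates and models of $d\le b=\widetilde O(d)$ bits, at constant $\epsilon$. Factors polylogarithmic in $d,T,1/\delta$ are omitted.

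| Protocol | Rounds | Optimal perturbation | Gain over composition |
|---|---|---|---|
| With feedback | $T\le d$ | $\gamma\sqrt{dT}$ | none |
| With feedback | $T\ge d$ | $\gamma d$ | $\sqrt{T/d}$ |
| Without feedback | any $T$ | $\gamma\sqrt d$ | $\sqrt T$ |

## 2 Related Work

**Hidden-state privacy.** Privacy amplification by iteration is due to Feldman et al. (2018). Convergent bounds under convexity appear in Chourasia et al. (2021), Altschuler & Talwar (2022) and Bok et al. (2024). Asoodeh & Diaz (2023) and Chien & Li (2025) treat non-convex losses on bounded domains, with bounds that depend on the diameter. Annamalai (2024) and Cebere et al. (2025) exhibit cases where the last iterate leaks as much as the whole trajectory. These works analyze a prescribed noise distribution.

**Designed perturbations and lower bounds.** Alternatives to independent noise include correlated noise (Kairouz et al., 2021) and gradient descent on perturbed objectives (Watkins & Arora, 2026). The exponential mechanism (McSherry & Talwar, 2007), in its inverse-sensitivity form (Asi & Duchi, 2020), privatizes a $b$-bit output at a cost linear in $b$. The projection mechanism (Nikolov et al., 2013) benefits from a small data universe, whereas our Theorem 3 only needs a small output space. Fingerprinting (Bun et al., 2014; Steinke & Ullman, 2016) gives a lower bound of order $\sqrt d$ for one released vector and $\sqrt{dT}$ for $T$ of them.

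**Metric geometry.** Our lower bound borrows from coarse geometry. Regular graphs of large girth admit no almost invariant local probability measures (Willett, 2011), yet suitable covers of them embed coarsely in Hilbert space (Arzhantseva et al., 2012). Random edge labelings of such graphs go back to Gromov (2003). The square root in Theorem 3 is suggested by Markov type (Ball, 1992).

## 3 Preliminaries

### 3.1 General FL-DP framework

A dataset $\mathcal C$ consists of $n$ records from a countable universe, divided among $m$ clients. Two datasets are *adjacent* if they differ in one record.

The global model, together with anything else the server keeps between rounds, lies in a set $\mathcal W$ with $|\mathcal W|\le2^b$, where $b\ge1$. A **closed-loop protocol** starts from a fixed $w_0$ and runs

$$w_{t+1}=G_t\big(w_t,\ \phi_t(w_t;\mathcal C)+\xi_t\big),\qquad t=0,\dots,T-1. \tag{1}$$

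Here $\phi_t\in\mathbb R^d$ is the aggregated result of local training, $\xi_t$ is the perturbation, and $G_t$ is an arbitrary server rule.

In an **open-loop protocol** the aggregates $\phi_t(\mathcal C)$ do not depend on the global model. The server may store them all, and it outputs

$$w_T=G\big(\phi_0(\mathcal C)+\xi_0,\dots,\phi_{T-1}(\mathcal C)+\xi_{T-1}\big)\in\mathcal W .$$

An example is training a student model on the clients' averaged predictions for a fixed public input set. Randomized protocols are covered by conditioning on their coins.

**Assumption 1.** For all $t,w$ and adjacent $\mathcal C,\mathcal C'$, we have $\|\phi_t(w;\mathcal C)-\phi_t(w;\mathcal C')\|\le\gamma$.

For `FedAvg` with $K$ local steps, learning rate $\mu$ and clipping norm $V$, this holds with $\gamma=2\mu VK/m$.

### 3.2 DP and perturbation schemes

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $P(\mathcal M(\mathcal C)\in A)\le e^\epsilon P(\mathcal M(\mathcal C')\in A)+\delta$ for all adjacent $\mathcal C,\mathcal C'$ and all events $A$.

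Throughout, $\epsilon,\delta\in(0,1/2]$. Write $\|\xi\|_T=\big(\frac1T\sum_t\|\xi_t\|^2\big)^{1/2}$.

**Definition 2.** A *perturbation scheme* is any randomized map from $\mathcal C$ to $(\xi_0,\dots,\xi_{T-1})$. It is *$(\epsilon,\delta)$-private at level $\beta$* if $w_T$ is $(\epsilon,\delta)$-DP and $P(\|\xi\|_T\le\beta)\ge1-\delta$ for every $\mathcal C$.

**Threat model.** The adversary sees only $w_T$. The scheme is run by a trusted party that knows the protocol, may inspect every record and has unlimited computation. Our lower bounds therefore also apply to schemes implemented by the clients. Our upper bounds are information-theoretic.

## 4 Convergent Privacy

### 4.1 A convergent upper bound

Two standard mechanisms give the baseline.

**Theorem 1.** Let $\lambda=\ln(2/\delta)$. Under Assumption 1, every closed-loop protocol has an $(\epsilon,\delta)$-private scheme at level

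$$\beta=\frac\gamma\epsilon\min\Big\{\sqrt{2\lambda(2dT+3\lambda)},\ \ 3(b+\lambda)\Big\}.$$

The second bound is independent of $T$ and needs neither convexity nor smoothness.

**Remark 1 (Smoothness does not make Gaussian noise convergent).** In the setting of Sun et al. (2026), let every loss be linear. Let one client hold a single record whose gradient changes from $v$ to $-v$, with $\|v\|=V$. With client noise $\mathcal N(0,\sigma^2I)$, the final models are Gaussians with covariance $(T\sigma^2/m)I$ and means $2\mu VKT/m$ apart. The Gaussian-DP parameter is exactly $2\mu VK\sqrt T/(\sqrt m\sigma)$. This is unbounded, contrary to their Theorem 3(a). Their minimization uses the equality case of Cauchy–Schwarz, which requires an interpolation coefficient larger than $1$.

### 4.2 The matching lower bound

**Theorem 2.** There is an absolute constant $C$ such that the following holds. Let $\delta\le\epsilon/100$, $T\ge3$ and $b\ge d\ge C\ln(dT)$. There is a closed-loop protocol satisfying Assumption 1 for which every $(\epsilon,\delta)$-private scheme has level

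$$\beta\ \ge\ \frac{\gamma}{\epsilon}\cdot\frac{\min\{\sqrt{dT},\,d\}}{\ln^C(dT)} .$$

Up to scaling, its aggregates are sums of per-record gradients of $O(1)$-Lipschitz, $O(1)$-smooth losses on $\mathbb R^d$.

**Remark 2 (Tightness).** For $b=\widetilde O(d)$, Theorems 1 and 2 match in $\gamma,\epsilon,d$ and $T$ up to logarithmic factors. The level is an average over rounds, so concentrating the perturbation on a few rounds does not help.

**Remark 3 (Scope).** The hard protocol uses a designed server rule, so the theorem concerns the general framework (1) and not plain averaging. Its datasets are very large. If the scheme sees the data only through the maps $\phi_t(\cdot\,;\mathcal C)$, then $n=O(d^2/\epsilon)$ records suffice (Appendix C.2).

### 4.3 Convergent privacy without feedback

**Theorem 3.** Let $\mathcal A$ be any map from datasets to $\mathcal W$. Let $\theta$ be any map from datasets to a Euclidean space, with $\|\theta(\mathcal C)-\theta(\mathcal C')\|\le1$ for adjacent datasets. Put $\Lambda=\ln(2b/\delta)$. There is an $(\epsilon,\delta)$-DP mechanism whose output on $\mathcal C$ always equals $\mathcal A(\widetilde{\mathcal C})$ for some dataset $\widetilde{\mathcal C}$ with

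$$\|\theta(\widetilde{\mathcal C})-\theta(\mathcal C)\|\ \le\ \rho:=C\,\epsilon^{-3/2}\Lambda\sqrt{b+\Lambda}.$$

The constant $C$ is absolute.

**Remark 4 (Selection).** Suppose each $w\in\mathcal W$ has a score that is a $1$-Lipschitz function of $\theta$. Taking $\mathcal A$ to be the maximizer gives private selection with error $2\rho$, which is $\widetilde O(\sqrt{\log|\mathcal W|})$ at constant $\epsilon$. The exponential mechanism guarantees $O(\log|\mathcal W|)$.

**Theorem 4.** Under Assumption 1, every open-loop protocol has an $(\epsilon,\delta)$-private scheme at level $\gamma\rho$. Conversely, let $b\ge d\ge C$ and $\delta\le\epsilon^2/d$. For every $T$, some open-loop protocol requires level $\Omega(\gamma\sqrt d/\epsilon)$.

**Theoretical comparisons.** Take $b=\widetilde\Theta(d)$ and constant $\epsilon$. For either type of protocol, the standard tools place the optimal level between $\gamma\sqrt d$ and $\gamma\min\{\sqrt{dT},d\}$. Theorem 2 shows that the upper end is correct with feedback, and Theorem 4 shows that the lower end is correct without it. In particular, no argument based on non-adaptive aggregates could prove Theorem 2.

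## 5 Conclusion

We determined the optimal worst-case perturbation for final-model privacy in general FL. It converges in $T$, but with feedback it stops growing only after about $d$ rounds. Without feedback it does not grow at all.

Several questions remain. Our convergent schemes are not efficient, and Theorem 4 leaves a gap of $\epsilon^{-1/2}$. We do not know whether Theorem 2 holds for polynomial-size datasets when the scheme may inspect records. We also do not settle the optimal rate for privately finding stationary points (Arora et al., 2023; Lowy et al., 2024), where the protocol itself may be chosen freely.

## Appendix A: Notations

For a graph $H$, let $H[\ell]$ be the graph obtained by replacing each edge with a path of length $\ell$. We call vertices of $H[\ell]$ *points*, and reserve *vertex* for those of $H$. A *cover* of $\Gamma$ is a graph with a homomorphism onto $\Gamma$ that is bijective on the edges at each vertex. It inherits edge colorings, and its girth is at least that of $\Gamma$. All constants in $O(\cdot)$ are absolute.

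## Appendix B: Preliminary Properties

**Lemma 1 (Gaussian mechanism; Dwork & Roth, 2014; Dong et al., 2022).** Adding Gaussian noise of standard deviation $\Delta\sqrt{2\ln(2/\delta)}/\epsilon$ to each coordinate of a vector of sensitivity $\Delta$ is $(\epsilon,\delta)$-DP. The same holds for $T$ adaptive releases of sensitivity $\gamma$, with $\Delta=\gamma\sqrt T$.

**Lemma 2 (Exponential mechanism; McSherry & Talwar, 2007).** Let $s,s':\mathcal W\to[0,\infty]$ be finite on the same nonempty set and differ there by at most $\Delta$. The distributions proportional to $e^{-\epsilon s/(2\Delta)}$ and $e^{-\epsilon s'/(2\Delta)}$ have ratios at most $e^\epsilon$. If $\min s=0$, a sample from the first has $s\ge2\Delta(b+\lambda)/\epsilon$ with probability at most $e^{-\lambda}$.

**Lemma 3 (Steinke & Ullman, 2016).** There is an absolute $c\in(0,1)$ such that the following holds for all sufficiently large $n$. An $(\epsilon,n^{-2})$-DP mechanism that estimates the mean of every dataset in $(\{\pm1\}^d)^n$ with expected $\ell_1$ error at most $d/10$ requires $n\ge c\sqrt d/\epsilon$.

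**Lemma 4.** For every integer $g\ge1$ there is a properly $3$-edge-colored cubic graph $\Gamma_g$ of girth greater than $40g$ with at most $e^{40g}$ paths of length between $1$ and $10g$.

*Proof.* Erdős & Sachs (1963) give a cubic graph of girth greater than $40g$ on at most $2^{40g+2}$ vertices. Its bipartite double cover is $3$-edge-colorable by König's theorem. It has at most $2^{40g+3}\cdot3\cdot2^{10g}\le e^{40g}$ such paths. ∎

## Appendix C: Proof of Main Theorems

**Proof Sketch.** For Theorem 2, the dataset encodes a position in a cubic graph of large girth. No private mechanism can name a vertex near this position. We build a protocol that does so despite the perturbations. A direct construction would need too much memory, so we recurse: the protocol locates the position in several coarser graphs, merges the results into one short name and erases the rest. For Theorem 3, duality lets us replace the graph of datasets by a random tree of bounded degree. On that tree, a Gaussian vector blocks all short paths along which $\theta$ moves far, and the exponential mechanism is applied to the remaining paths.

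### C.1 Proof of Theorem 1

For the first bound, use independent Gaussian noise as in Lemma 1, together with $P(\chi^2_{dT}>2dT+3\lambda)\le e^{-\lambda}$.

For the second, let $s_{\mathcal C}(w)$ be the infimum of $\|\xi\|_T$ over perturbations that lead to $w_T=w$. Any run on $\mathcal C$ is reproduced on an adjacent $\mathcal C'$ by

$$\xi'_t=\xi_t+\phi_t(w_t;\mathcal C)-\phi_t(w_t;\mathcal C').$$

Hence $s_{\mathcal C}$ and $s_{\mathcal C'}$ are finite on the same set and differ by at most $\gamma$. The unperturbed run has score $0$. Sample $w$ as in Lemma 2, and choose a perturbation leading to $w$ with $\|\xi\|_T\le s_{\mathcal C}(w)+\gamma$. ∎

### C.2 Proof of Theorem 2

Let $o$ be an unknown point of $H[\ell]$. A *query* is a vector-valued function $q$ on points that changes by at most $1$ in norm along each edge. Given a tolerance $B$, an answer is *accurate* if it is within $B$ of $q(o)$.

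An *$h$-naming* of a cubic graph labels its vertices so that distinct vertices within distance $h$ have different names. Greedy coloring gives one with at most $3\cdot2^h$ names. A vertex set is *$g$-clustered* if no two of its members have distance in $(g,10g]$ in $H$.

**Lemma 5 (Locating).** Let $H$ be a finite cubic graph of girth greater than $40g$ with an $h$-naming. Let $\ell\le B\le g\ell/2$, and let $A$ be $g$-clustered. There are two adaptive queries, of dimension $O(h)$ and norm at most $2g\ell$, with the following property. If $o$ is within distance $\ell$ of $A$ in $H[\ell]$ and both answers are accurate, they determine the name of a vertex within distance $7B$ of $o$.

*Proof.* Being at distance at most $g$ is an equivalence relation on $A$. Choose a set $A_0$ of representatives. From now on, distances are in $H[\ell]$. Representatives are more than $10g\ell$ apart, and $o$ is at distance $r\le2g\ell$ from one of them.

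The first query is $\min\{\operatorname{dist}(o,A_0),2g\ell\}$. From its answer $\tilde r$, set $j=\max\{0,\lfloor(\tilde r-5B)/\ell\rfloor\}$. Then $r-j\ell\le7B$, and $r-j\ell\ge4B$ if $j\ge1$.

Consider $v\in A_0$ and a vertex $u$ at distance $j\ell$ from $v$. If $j\ge1$, let $S_{v,u}$ consist of the points $x$ with $j\ell+4B\le\operatorname{dist}(v,x)\le2g\ell$ whose geodesic from $v$ passes through $u$. If $j=0$, let $S_{v,v}$ be the ball of radius $2g\ell$ around $v$.

These sets are pairwise at least $8B$ apart. For different $v$, their distance exceeds $6g\ell$. For the same $v$ and $u\ne u'$, the girth forces a shortest connecting path through both $u$ and $u'$.

Assign to the names unit vectors in $\mathbb R^{O(h)}$ at mutual distance at least $1$, and let $c(u)$ be the vector for the name of $u$. The second query is

$$q(x)=\sum_{v,u}\big(4B-\operatorname{dist}(x,S_{v,u})\big)_+\,c(u).$$

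At most one term is nonzero at any point. If adjacent points have different nonzero terms, the two coefficients sum to at most $1$. So $q$ is a query. Finally, $o$ lies in some $S_{v,u}$ with $\operatorname{dist}(u,o)=r-j\ell\le7B$. Thus $q(o)=4Bc(u)$, and an accurate answer identifies $c(u)$. ∎

A *$B$-locator* on $H[\ell]$ is a query procedure that returns the name of a vertex within distance $7B$ of $o$.

**Lemma 6 (Base level).** Let $a,\ell$ be positive integers, $B=a\ell$ and $g=3000a^2$. There is a finite cover $H$ of $\Gamma_g$ such that, for any $h$-naming, $H[\ell]$ has a $B$-locator with three queries of dimension $O(g+h)$ and norm $O(gB)$. It is correct whenever the answers are accurate.

*Proof.* Label the edges of $\Gamma_g$ independently and uniformly from $\{1,\dots,D\}$, where $D$ is a large constant multiple of $g$. Take a path of length $r\in(g,10g]$. If at most $r/2$ labels occur an odd number of times on it, then it has at most $3r/4$ distinct labels. So at least $r/4$ of its edges repeat an earlier label, which has probability at most

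$$2^r(r/D)^{r/4}\le(160g/D)^{g/4}<e^{-40g}.$$

By Lemma 4 we can fix a labeling for which this happens on no such path.

Let $H$ have vertices $(x,z)\in V(\Gamma_g)\times\{0,1\}^D$, where crossing an edge with label $j$ flips $z_j$. Put $q(x,z)=\ell z$ and interpolate linearly on $H[\ell]$. This is a query. For any answer $y$, let $A=\{u\in V(H):\|q(u)-y\|\le2B\}$.

Two members of $A$ differ in at most $16a^2\le g/2$ coordinates of $z$, so $A$ is $g$-clustered. If $y$ is accurate, $A$ contains a vertex nearest to $o$. Apply Lemma 5. ∎

The recursion uses a random walk. Let $s$ be odd and let $H$ be cubic and properly edge-colored by $\mathbb Z_3$. In $H[s]$, color the path replacing an edge of color $c$ by $c,c+1,c,\dots,c$. This coloring is proper. Let $\mu_c$ be the involution that swaps the ends of every edge of color $c$ and fixes all other points. Let $\mathbb T$ be the colored infinite cubic tree.

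**Lemma 7 (Escape).** Let $c_1,\dots,c_r$ be independent uniform colors, and let $k$ be a positive integer. The probability that $\mu_{c_r}\cdots\mu_{c_1}$ moves some point of $\mathbb T[s]$ by at most $sk$ is at most $18s^2\,2^k\exp(-r/(72s^2))$.

*Proof.* A finite connected set of points containing $j$ vertices has $j+2$ boundary edges and at most $(2j+1)s$ points. Hence every finite set $S$ has at least $|S|/(2s)$ boundary edges.

For finitely supported $f\ge0$, let $\mathcal E(f)=\sum_{xy}(f(x)-f(y))^2$, summed over edges. Applying the boundary bound to the level sets of $f^2$, and then Cauchy–Schwarz, gives

$$\frac{\|f\|^2}{2s}\le\sum_{xy}|f(x)^2-f(y)^2|\le\sqrt{6\,\mathcal E(f)}\,\|f\| .$$

The operator $P=\frac13\sum_c\mu_c$ is symmetric with nonnegative entries, and $\langle f,Pf\rangle=\|f\|^2-\mathcal E(f)/3$. Therefore $\|P\|\le1-1/(72s^2)$, and every entry of $P^r$ is at most $\exp(-r/(72s^2))$.

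A ball of radius $sk$ has at most $6s2^k$ points. Up to color-preserving automorphisms there are at most $3s$ starting points. A union bound finishes the proof. ∎

**Lemma 8 (Merging).** Let $s\le a$ be positive integers with $s$ odd. Let $\ell=s\ell'$ and $B=a\ell$, and put

$$g'=3000s^2a,\qquad h=31000sa,\qquad Q=20000s^2 .$$

Let $H$ be a finite, properly $3$-edge-colored cubic graph of girth greater than $h$, with an $h$-naming. There is a finite cover $H'$ of $\Gamma_{g'}$ such that, for any naming, $H'[\ell']$ has a $B$-locator consisting of $Q$ calls to a $B$-locator on $H[\ell]$, followed by the two queries of Lemma 5. It is correct if these two answers are accurate and at least $2Q/3$ of the calls are correct.

*Proof.* Label each edge of $\Gamma_{g'}$ by an independent uniform vector in $\mathbb Z_3^Q$. Fix a path of length in $(g',10g']$. Call an index $j$ *slow* if the product of the involutions given by the $j$-th labels along the path moves some point of $\mathbb T[s]$ by at most $16sa$. By Lemma 7 and $s\le a$, this has probability at most

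$$18s^2\,2^{16a}\exp(-3000a/72)\le e^{-25a}.$$

The indices are independent. So at least $Q/3$ of them are slow with probability at most $2^Qe^{-25aQ/3}\le e^{-7aQ}<e^{-40g'}$. By Lemma 4 we can fix a labeling for which every such path has fewer than $Q/3$ slow indices.

Let $H'$ have vertices $(x,z_1,\dots,z_Q)$, where $x\in V(\Gamma_{g'})$ and each $z_j$ is a point of $H[s]$. Crossing an edge with label $(c_1,\dots,c_Q)$ applies $\mu_{c_j}$ to $z_j$. Each coordinate extends to a $1$-Lipschitz map $\pi_j:H'[\ell']\to H[\ell]$. We may therefore run the given locator on each $\pi_j(o)$, obtaining names $y_1,\dots,y_Q$.

Let $A$ be the set of vertices $u$ of $H'$ such that, for at least $2Q/3$ indices $j$, the point $\pi_j(u)$ is within $8B$ of a vertex named $y_j$. If at least $2Q/3$ calls are correct, then $A$ contains a vertex nearest to $o$, since $\ell'\le B$.

We claim that $A$ is $g'$-clustered for any list of names. Suppose $u,u'\in A$ have distance in $(g',10g']$. For at least $Q/3$ indices $j$, both $\pi_j(u)$ and $\pi_j(u')$ are within $8B$ of vertices named $y_j$. These two vertices have distance at most $16a+10g'/s\le h$ in $H$, so they coincide. Thus the $j$-th coordinates of $u$ and $u'$ are within $16sa$ in $H[s]$.

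Follow the $j$-th coordinate along a geodesic from $u$ to $u'$, and return by a shortest path in $H[s]$. This closed walk has length at most $10g'+16sa\le sh$, which is below the girth of $H[s]$. It therefore lifts to a closed walk in $\mathbb T[s]$, and $j$ is slow. This contradicts the choice of labeling and proves the claim. Apply Lemma 5. ∎

**Choice of parameters.** Let $M=\lfloor d/(C_1\ln(dT))\rfloor\ge1$ for a large constant $C_1$, and let $a_1=s_0=\lfloor\sqrt M\rfloor$. For a target $E\in[a_1,M]$, define

$$s_i=\text{the largest odd integer}\le\min\{(M/a_i)^{1/3},\,E/a_i\},\qquad a_{i+1}=s_ia_i .$$

Let $J\ge1$ be the first index with $s_J=1$. Then $E/27\le a_J\le E$, and $s_0\ge s_1\ge\dots\ge s_J$.

If the second term attains the minimum, the process stops by the next index. Otherwise $M/a_{i+1}\le3(M/a_i)^{2/3}$. Also, each step before $J$ at least triples $a_i$. Hence $J\le J_0$ for some $J_0=O(\ln\ln d)$ independent of $E$. Set

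$$T_0=3J_0\,20000^{J_0},\qquad E=\min\Big\{M,\ a_1\max\{1,\sqrt{T/T_0}\}\Big\},$$

$$k=\lfloor1/(2\epsilon)\rfloor,\quad B=ka_J,\quad \ell_i=B/a_i,\quad g_i=3000s_{i-1}a_i,\quad h_i=31000s_ia_i .$$

Since $s_i\le a_i$ and $h_i<40g_i$, Lemmas 6 and 8 give covers $H_i$ of $\Gamma_{g_i}$ with $h_i$-namings and $B$-locators on $H_i[\ell_i]$, for $i=1,\dots,J$. All queries have dimension $O(M)$ and norm $O(MB)$. The names collected by one call at level $i+1$ occupy $O(s_i^3a_i)=O(M)$ bits.

Let $N_i$ be the number of level-$i$ calls made by one top-level call. Then $N_1=20000^{J-1}(a_J/a_1)^2$, and the choice of $E$ gives $3JN_1\le T$.

**Tolerating an average perturbation.** Let $R=\lfloor T/(3JN_1)\rfloor\ge T/(6JN_1)$. A level-$i$ call makes at most three queries of its own. Repeat each for $RN_1/N_i$ rounds. This uses at most $T$ rounds, and the server idles in the rest.

The server projects each received vector onto a ball of dimension $O(M)$ and radius $O(MB)$ containing all query values. It rounds with error at most $B/2$ and averages over the repetitions. The clock, stored names, stored answers and running sum take $O(JM+M\ln(dT))$ bits, which is at most $d$ for large $C_1$.

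Suppose $\|\xi\|_T\le\beta$. An inaccurate averaged answer at level $i$ contributes more than $(RN_1/N_i)B^2/4$ to $\sum_t\|\xi_t\|^2$. So the fraction of level-$i$ calls with an inaccurate answer of their own is at most $\eta=24J\beta^2/B^2$.

Let $f_i$ be the fraction of incorrect level-$i$ calls. Lemmas 6 and 8 give $f_1\le\eta$ and $f_i\le\eta+3f_{i-1}$, hence $f_J\le\eta(3^J-1)/2$. The single top-level call is therefore correct whenever

$$\beta\le B\big/\sqrt{12J\,3^J}. \tag{2}$$

**Datasets and losses.** Let $H$ be a connected component of $H_J$, and fix a vertex $o_*$. Note that $\ell_J=k$. Identify server states with elements of $\{0,4\}^d$. Let $q_w$ be the query asked in state $w$, and let it be zero in idle or unused states.

A record is either null, with zero loss, or a directed edge $(x,x')$ of $H[k]$, with loss

$$f\big(y;(x,x')\big)=\sum_{w}\chi(y-w)\,\big\langle q_w(x')-q_w(x),\ y-w\big\rangle .$$

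Here $\chi$ is a smooth radial cutoff that equals $1$ near $0$ and vanishes outside the unit ball. The terms have disjoint supports, so $f$ is $O(1)$-Lipschitz and $O(1)$-smooth. Its gradient at $w$ is $q_w(x')-q_w(x)$. Let $\phi_t$ be the sum of the gradients, so that $\gamma=2$. Other values of $\gamma$ follow by scaling.

Represent an integer flow on $H[k]$ by a dataset with a fixed large block of slots for each edge. A flow value $j$ fills the first $|j|$ slots with that edge, oriented by the sign of $j$, and leaves the rest null. Changing one flow value by $1$ changes one record.

For any flow carrying one net unit from $o_*$ to $o$, the gradients telescope to $q_w(o)-q_w(o_*)$. The server adds back $q_w(o_*)$ and runs the locator. The final model contains the returned name.

For each vertex $v$, fix a path flow $F_v$ from $o_*$ to $v$. Let $Z_1,\dots,Z_p$ be a basis of the lattice of integer circulations. Define

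$$X_v=F_v+\sum_jU_jZ_j,$$

with independent $U_j$ uniform on $\{-W,\dots,W\}$. For an edge $vv'$ of $H$, adding its $k$-step path to $X_v$ gives $X_{v'}$ with the vector $U$ shifted by a fixed integer vector. Choose $W$ so large that each of these finitely many shifts changes the law by at most $0.01$ in total variation. Choose the blocks large enough to hold all flows involved.

**Contradicting privacy.** Suppose a scheme is $(\epsilon,\delta)$-private at a level satisfying (2). Let $p_v$ be the law of the returned name on $X_v$. We have $k\epsilon\le1/2$ and $k\delta\le0.005$. Applying Definition 1 along $k$ record changes gives, for every edge $vv'$ and every set $Y$ of names,

$$p_v(Y)\le e^{1/2}\big(p_{v'}(Y)+0.015\big). \tag{3}$$

Let $Y_{vv'}$ be the set of names of vertices within distance $7a_J$ of $v$ in $H$ that are closer to $v$ than to $v'$. Since $h_J\ge14a_J+1$, the sets $Y_{vv'}$ and $Y_{v'v}$ are disjoint.

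With probability at least $0.995$, a sample from $p_v$ names a vertex within distance $7a_J$ of $v$. By the girth, this name lies in $Y_{vv'}$ for at least two of the three neighbors $v'$. So the average $\alpha$ of $p_v(Y_{vv'})$ over directed edges is at least $0.663$. By disjointness, the average of $p_{v'}(Y_{vv'})$ is at most $1-\alpha$. Averaging (3) yields

$$0.663\le\alpha\le e^{1/2}(1.015-\alpha)<0.59,$$

a contradiction. Thus every private scheme violates (2). Finally, $B\ge E/(108\epsilon)$, while $T_0$ and $J3^J$ are polylogarithmic in $d$. This proves the theorem. ∎

*Schemes that see only aggregates.* For each point $x$, add a record type with gradients $(q_w(x)-q_w(o_*))/(n-1)$. These have norm at most $1$ for a suitable $n=O(MB)=O(d^2/\epsilon)$. Take $n-1$ copies of this record, together with either a null record or the edge $(x,x')$. The two datasets are adjacent and have the aggregate maps of $x$ and $x'$. For such a scheme the output law depends only on the point, so (3) holds directly.

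### C.3 Proof of Theorem 3

Let $Y_{\mathcal C}$ be the set of outputs $\mathcal A(\widetilde{\mathcal C})$ with $\|\theta(\widetilde{\mathcal C})-\theta(\mathcal C)\|\le\rho$. Put

$$\mathsf H(p,p')=\max_{A\subseteq\mathcal W}\big(p(A)-e^\epsilon p'(A)\big)\ge0 .$$

We need distributions $p_{\mathcal C}$ on $Y_{\mathcal C}$ with $\mathsf H(p_{\mathcal C},p_{\mathcal C'})\le\delta$ for all adjacent pairs. These are closed conditions on a compact product of simplices, so it suffices to treat finitely many datasets.

**Duality.** The function $\mathsf H$ is convex and continuous. By the minimax theorem, it suffices to achieve $\mathbb E_\nu\mathsf H\le\delta$ for each distribution $\nu$ on ordered adjacent pairs, with $p$ allowed to depend on $\nu$. Since $\mathsf H\ge0$, it suffices to achieve $\delta/2$ for symmetric $\nu$.

Fix such a $\nu$, and let $P(\mathcal C,\cdot)$ be the law of the second dataset given the first. Datasets that have probability zero under $\nu$ simply output $\mathcal A(\mathcal C)$. Set

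$$\delta_0=\frac\delta{40},\quad\lambda=\ln\frac2{\delta_0},\quad\sigma=\frac{2\sqrt{2\lambda}}\epsilon,\quad\tau=\frac12+\sigma\sqrt{2\lambda},\quad r=\Big\lceil\frac{4(b+\lambda)}\epsilon\Big\rceil,\quad\kappa=\Big\lceil\frac b{\delta_0^2}\Big\rceil .$$

**The mechanism.** On input $\mathcal C$:

1. Take the infinite $\kappa$-regular tree and attach $\mathcal C$ to its root. To each other node $u$, attach a dataset $\mathcal C_u$ drawn independently from $P(\mathcal C_{\mathrm{parent}(u)},\cdot)$.
2. Draw $Z=\theta(\mathcal C)+\sigma\zeta$ with an independent standard Gaussian $\zeta$. Put $\psi(u)=\frac12\|Z-\theta(\mathcal C_u)\|^2$. Call an edge $uu'$ *open* if $|\psi(u)-\psi(u')|\le\tau$.
3. Let $s(w)$ be the length of a shortest open path from the root to a node $u$ with $\mathcal A(\mathcal C_u)=w$, or $\infty$ if there is none. Output $w$ with probability proportional to $e^{-\epsilon s(w)/4}$.

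Let $q_{\mathcal C}$ be the output law. Let $q_{\mathcal C\to\mathcal C'}$ be this law conditioned on the first child of the root carrying $\mathcal C'$.

**Accuracy.** The output $\mathcal A(\mathcal C)$ has score $0$. By Lemma 2, except with probability $\delta_0$ the output equals $\mathcal A(\mathcal C_u)$ for a node $u$ joined to the root by an open path of length at most $r$. With $\Delta_u=\theta(\mathcal C_u)-\theta(\mathcal C)$, this gives

$$\tfrac12\|\Delta_u\|^2-\sigma\langle\zeta,\Delta_u\rangle=\psi(u)-\psi(\text{root})\le\tau r .$$

There are at most $2\kappa^r$ nodes within distance $r$, and $\zeta$ is independent of the tree. Except with probability $\delta_0$, all of them satisfy $\langle\zeta,\Delta_u\rangle\le\|\Delta_u\|\sqrt{2(r\ln\kappa+\lambda)}$. In that case

$$\|\Delta_u\|\le2\sigma\sqrt{2(r\ln\kappa+\lambda)}+\sqrt{2\tau r}\le\rho .$$

Define $p_{\mathcal C}$ by moving the mass of $q_{\mathcal C}$ outside $Y_{\mathcal C}$ to $\mathcal A(\mathcal C)$. Then

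$$\mathrm{TV}(p_{\mathcal C},q_{\mathcal C})\le2\delta_0. \tag{4}$$

**Privacy across a tree edge.** Join two nodes carrying $\mathcal C$ and $\mathcal C'$, and grow $\kappa-1$ independent branches from each. Rooted at the first node, this tree has the law that defines $q_{\mathcal C\to\mathcal C'}$. Rooted at the second, it has the law that defines $q_{\mathcal C'\to\mathcal C}$.

Fix the tree. By Lemma 1, the two laws of $Z$ satisfy the $(\epsilon/2,\delta_0)$-DP inequality. Given $Z$, the set of open edges does not depend on the root. The joining edge is closed with probability at most $2e^{-\lambda}=\delta_0$. When it is open, the two score functions differ by at most $1$, so Lemma 2 applies with $\epsilon/2$. Therefore

$$\mathsf H(q_{\mathcal C\to\mathcal C'},q_{\mathcal C'\to\mathcal C})\le\delta_0+e^{\epsilon/2}\delta_0\le3\delta_0. \tag{5}$$

**Removing the conditioning.** For fixed $\mathcal C$, the datasets at the $\kappa$ children of the root are independent, and the output has entropy at most $b$ nats. Their mutual informations with the output therefore sum to at most $b$. By symmetry, each is at most $b/\kappa$. Pinsker's and Jensen's inequalities give

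$$\mathbb E_{\mathcal C'\sim P(\mathcal C,\cdot)}\,\mathrm{TV}(q_{\mathcal C\to\mathcal C'},q_{\mathcal C})\le\sqrt{b/(2\kappa)}\le\delta_0. \tag{6}$$

Combining (4), (5), (6) and the symmetry of $\nu$,

$$\mathbb E_\nu\,\mathsf H(p_{\mathcal C},p_{\mathcal C'})\le3\delta_0+3(1+e^\epsilon)\delta_0\le\delta/2 .\qquad∎$$

### C.4 Proof of Theorem 4

Apply Theorem 3 with

$$\theta(\mathcal C)=\frac{(\phi_0(\mathcal C),\dots,\phi_{T-1}(\mathcal C))}{\gamma\sqrt T},\qquad\mathcal A(\mathcal C)=G\big(\phi_0(\mathcal C),\dots,\phi_{T-1}(\mathcal C)\big).$$

Given the sampled output, choose a corresponding $\widetilde{\mathcal C}$ and set $\xi_t=\phi_t(\widetilde{\mathcal C})-\phi_t(\mathcal C)$. The protocol returns that output, and $\|\xi\|_T\le\gamma\rho$.

For the converse, let $d'=\lfloor d/6\rfloor$ and $n=\lceil c\sqrt{d'}/\epsilon\rceil-1$, with $c$ from Lemma 3. Records lie in $\{\pm1\}^{d'}$, and every aggregate is their mean, so $\gamma=2\sqrt{d'}/n$. The server averages over rounds, clips to $[-1,1]$ and rounds to multiples of $1/20$. Its output takes at most $6d'\le b$ bits.

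A scheme at level $\beta\le\gamma n/40$ would give expected $\ell_1$ error at most

$$\sqrt{d'}\,\beta+d'/40+2\delta d'\le d'/10 .$$

Since $\delta\le\epsilon^2/d\le n^{-2}$, this contradicts Lemma 3. Hence $\beta=\Omega(\gamma\sqrt d/\epsilon)$. ∎
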